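# SMALL-LOSS BEST-OF-THREE-WORLDS BOUNDS FOR DUELING BANDITS WITH BORDA WINNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known adversarial bounds for dueling bandits with a Borda winner grow like $T^{2/3}$, however rarely that winner loses. We ask whether the horizon $T$ can be replaced by $L_*$, the winner's expected number of defeats against random opponents. For weakly observable feedback graphs, the standard examples of $T^{2/3}$ regret, such a replacement is known to be impossible. We show that it is possible for Borda regret, because every duel has a loser. With $K$ arms, one parameter-free algorithm has regret $O((K\log K)^{1/3}L_*^{2/3}+K\log K\log T)$ in every environment. Against adaptive adversaries the leading term is optimal, including its logarithm. The same algorithm has regret $O(K\log K\log T/\Gamma^2)$ in stochastic environments, plus $O((C^2K\log K\log T/\Gamma^2)^{1/3})$ at corruption level $C$. Here $\Gamma$ is a relative gap. It is never smaller than the usual gap $\Delta_{\min}$, and it can be $K-1$ times larger.

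## 1 INTRODUCTION

In dueling bandits, a learner repeatedly picks two arms and sees which one wins. Under the Borda criterion, an arm is judged by its chance of beating a uniformly random opponent. Measuring this chance requires duels against poor arms, so information has a constant price. As a result, the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ (Saha et al., 2021).

The manuscript *Best-of-Three-Worlds Analysis for Dueling Bandits with Borda Winner* (Anonymous) seeks one algorithm for adversarial, stochastic and corrupted preferences. Its model assumes $M_t(i,k)+M_t(k,i)=1$, but its regret analysis treats the Borda scores as an arbitrary bounded vector. They are not arbitrary. Any $n$ arms inflict $\binom n2$ defeats on one another in a round robin, as in Landau's condition for tournament scores (Landau, 1953). An arm that seldom loses therefore has few close rivals. This suggests a question:

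*Can the regret be controlled, in all three worlds at once, by how often the Borda winner loses?*

There is an evident obstacle. Playing the winner against itself reveals nothing, and the price of information stays constant as $L_*$ shrinks. For weakly observable feedback graphs, Lee et al. (2020) proved that bounds such as $\tilde O(L_*^{2/3})$ are unattainable.

We nevertheless answer the question positively (Theorem 1). The algorithm mixes exponential weights over a geometric sequence of learning rates. The variance at each rate is charged to the loss at the next rates, and a weighted form of Landau's inequality charges the exploration to the same losses. We also prove lower bounds (Theorems 2 and 3) and show that the result fails if duels may end in draws (Appendix B). Table 1 compares the guarantees.

**Table 1:** Orders of Borda regret. Earlier bounds are quoted as their authors state them.

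| | Adversarial | Stochastic | Extra term under corruption |
|---|---|---|---|
| Saha et al. (2021), two algorithms | $(K\log K)^{1/3}T^{2/3}$ | $\frac{K\log KT}{\Delta_{\min}^2}$ | — |
| Anonymous | $(K\log T\log KT)^{1/3}T^{2/3}$ | $\frac{K\log T\log KT}{\Delta_{\min}^2}$ | $\big(\frac{C^2K\log T\log KT}{\Delta_{\min}^2}\big)^{1/3}$ |
| Akash et al. (2026) | $(K\log K)^{1/3}T^{2/3}+K\sqrt{T\log KT}$ | $\sum_{i\ne i^*}\frac{K\log KT}{\Delta_i^2}+K^2\log KT+K\log^2T$ | — |
| **Theorem 1** | $(K\log K)^{1/3}L_*^{2/3}+K\log K\log T$ | $\frac{K\log K\log T}{\Gamma^2}$ | $\big(\frac{C^2K\log K\log T}{\Gamma^2}\big)^{1/3}$ |
| **Lower bounds (Section 6)** | $(K\log K)^{1/3}L_*^{2/3}$ (adaptive adversary) | $\frac{K\log T}{\Gamma^2}$ | — |

## 2 RELATED WORK

Estimating a Borda score through a uniform opponent is standard (Jamieson et al., 2015). Saha et al. (2021) introduced adversarial Borda regret, and Lee et al. (2025) gave a variance-aware bound for a stochastic bilinear model. Anonymous and Akash et al. (2026) treat several regimes with one algorithm. We use none of the lemmas of Anonymous. Its printed exploration rate contains a term $(K/\alpha_t)^{1/3}$ whose sum is polynomial in $T$, so its stochastic bound appears to need a modified schedule.

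General best-of-both-worlds methods for problems with $T^{2/3}$ regret are due to Ito et al. (2022), Dann et al. (2023) and Tsuchiya & Ito (2024). For the closely related problem of bandits with paid observations, the last of these obtains $(K\log K)^{1/3}T^{2/3}$ and $K\log K\log T/\Delta_{\min}^2$. These rates depend on the horizon and the absolute gap.

Small-loss bounds are well understood when an arm reveals its own loss (Allenberg et al., 2006; Neu, 2015). In that setting they can be combined with logarithmic stochastic regret (Wei & Luo, 2018; Zhang, 2026). The closest work on indirect feedback is Lee et al. (2020). Besides the impossibility result above, it gives bounds in terms of the loss of the arms used for exploration. For uniform opponents that loss is of order $T$.

We borrow four techniques:

- self-bounding (Wei & Luo, 2018; Zimmert & Seldin, 2021);
- the mixability-gap decomposition (de Rooij et al., 2014);
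- grids of learning rates (Koolen et al., 2014);
- exploration proportional to the square root of the playing distribution (Avner et al., 2012).

## 3 PROBLEM SETTING

There are $K\ge2$ arms and $T\geq 2$ rounds. In round $t$ the environment chooses $M_t\in[0,1]^{K\times K}$ with $M_t(i,k)+M_t(k,i)=1$. Without seeing it, the learner picks $x_t,y_t\in[K]$ and observes $f_t\sim\mathrm{Ber}(M_t(x_t,y_t))$.

We allow $x_t=y_t$, as do the algorithms of Saha et al. (2021) and Anonymous. Otherwise every fixed matrix with a unique winner would force linear regret. The environment may be *adaptive*: $M_t$ may depend on earlier rounds and on private randomness.

The *Borda loss* of an arm is one minus its Borda score:
$$\ell_t(i)=\frac1{K-1}\sum_{k\ne i}M_t(k,i).$$
Its average over the arms is $1/2$. The regret and the winner's loss are
$$R_T=\max_i\mathbf E\sum_{t=1}^T\Big[\frac{\ell_t(x_t)+\ell_t(y_t)}2-\ell_t(i)\Big],\qquad L_*=\min_i\mathbf E\sum_{t=1}^T\ell_t(i)\le \frac T2 .$$
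For matrices fixed in advance, $R_T$ is the usual expected Borda regret. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### 3.1 Preference Regimes

**Stochastic environments.** Here $\ell_t=\ell$ for all $t$, and $\ell$ has a unique minimizer $i^*$. Put $\Delta_i=\ell(i)-\ell(i^*)$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The *relative gap* is
$$\Gamma=\min_{i\ne i^*}\frac{\ell(i)-\ell(i^*)}{\ell(i)+\ell(i^*)}=\frac{\Delta_{\min}}{2\ell(i^*)+\Delta_{\min}} .$$
The two smallest entries of $\ell$ sum to at most $1$, so $\Delta_{\min}\le\Gamma\le1$.

**Corrupted environments.** Here $\mathbf E\sum_t\|\ell_t-\ell\|_\infty\le C$ for some $\ell$ as above. The quantities $i^*$ and $\Gamma$ refer to $\ell$.

**Adversarial environments.** No restriction is imposed.

## 4 ALGORITHM

Let $\lambda=\ln(2K)$. The algorithm keeps one vector of cumulative estimates, $\hat L_t=\sum_{s<t}\hat\ell_s$. The *leader* $z_t$ is its minimizer, with ties broken by index. *Level* $j=1,2,\dots$ uses
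$$\eta_j=\frac{2^{-j}}{4K},\qquad p_{t,j}(i)\propto\exp(-\eta_j\hat L_t(i)).$$
We drop the index $t$ when it is fixed. Each level has an exploration profile $\phi_j$ and a charging vector $h_j$:
$$\begin{aligned}
\phi_j(i)&=p_j(i)/p_{j+1}(i), & h_j(i)&=p_{j+1}(i)+p_{j+2}(i)\qquad(i\ne z),\\
\phi_j(z)&=1-p_{j+2}(z), & h_j(z)&=p_j(z)\,(1-p_{j+2}(z)).
\end{aligned}\tag{1}$$

Each level also has a nondecreasing counter $b_{t,j}$, with $b_{1,j}=1$. We set $b_{t,0}=b_{t,-1}=1$ and define
$$a_{t,j}=2^{-j}\max\{b_{t,j-2},b_{t,j-1},b_{t,j}\}^2,\qquad j_t=\min\Big\{j\ge1:\sum_{k\ge j}a_{t,k}\le1\Big\}.\tag{2}$$
Levels $j\ge j_t$ are *active*. The mixture weights are
$$c_{t,j}=0\ \ (j<j_t),\qquad c_{t,j_t}=1-\sum_{k>j_t}a_{t,k},\qquad c_{t,j}=a_{t,j}\ \ (j>j_t).\tag{3}$$
Finally, put
$$g_{t,j}=\sqrt{2^{-j}c_{t,j}},\qquad d_t=\sum_jc_{t,j}p_{t,j},\qquad q_t=\frac1K\sum_jg_{t,j}\phi_{t,j},\qquad Q_t=\sum_iq_t(i).\tag{4}$$

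**Algorithm 1: Multi-level exponential weights.** For $t=1,2,\dots$:

1. Compute (1)–(4).
2. Select arm $i$ for exploration with probability $q_t(i)$, and select no arm with probability $1-Q_t$.
3. If $i$ is selected, play $x_t=i$ against a uniform $y_t\ne i$. Set $\hat\ell_t(i)=(1-f_t)/q_t(i)$, and set the other coordinates to $0$.
4. If no arm is selected, draw $x_t\sim d_t$, play $y_t=x_t$, and set $\hat\ell_t=0$.
5. For each active $j$, set $b_{t+1,j}=b_{t,j}+\frac{\eta_j}{\lambda}\langle h_{t,j},\hat\ell_t\rangle$. Leave the other counters unchanged.

The only input is $K$. Lemmas 2 and 3 below show, by induction on $t$, that $Q_t\le1$ and $b_{t,j}\le t$. Hence $j_t$ is finite and the series above have geometric tails. Given the past and $M_t$, the estimate $\hat\ell_t$ has mean $\ell_t$.

## 5 REGRET-BOUND ANALYSIS

The analysis uses the quantities
$$J=\Big\lceil\log_2\Big(2+\frac{T}{K\lambda}\Big)\Big\rceil,\qquad N=K\lambda J=O(K\log K\log T).$$

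**Remark 1.** The variance term of level $j$ is $\sum_ip_j(i)\ell(i)/q(i)$. Exploring in proportion to $p_j/p_{j+1}$ turns it into a multiple of $\langle p_{j+1},\ell\rangle$, the loss of the next level. The total mass of this profile is $1/\|p_{j+1}\|_2^2$, the effective support size of $p_{j+1}$. By Lemma 1, a large effective support forces a large loss, so the same loss also pays for the exploration. The leader is treated separately so that exploration dies out once it has no rival.

**Theorem 1.** *In every environment, Algorithm 1 satisfies*
$$R_T=O\big((K\log K)^{1/3}L_*^{2/3}+N\big).\tag{5}$$
*In a corrupted environment, including the stochastic case $C=0$, it also satisfies*
$$R_T=O\Big(\frac N{\Gamma^2}+\Big(\frac{C^2N}{\Gamma^2}\Big)^{1/3}\Big).\tag{6}$$

**Discussions.** Since $\min\{N,T\}=O((K\lambda)^{1/3}T^{2/3})$, the algorithm retains the worst-case rate of Saha et al. (2021). Since $\Gamma\ge\Delta_{\min}$, bound (6) implies the corresponding bound with the absolute gap.

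The improvement can be polynomial. Suppose that $K\ge4$ arms are ranked, and that the better arm wins each duel with probability $1-\varepsilon$, where $\varepsilon\le1/K$. Then $\Delta_{\min}=\Theta(1/K)$ but $\Gamma=\Theta(1)$. The coefficient $K/\Delta_{\min}^2$ has order $K^3$, and even $\sum_{i\neq i^*}\Delta_i^{-2}$ has order $K^2$. Our coefficient of $\log T$ is $O(K\log K)$.

**Proof of the main theorem.** Write $b_j=b_{T+1,j}$, and define
$$B=\sum_{j=1}^Jb_j^2,\qquad \tilde R(i)=\mathbf E\sum_{t=1}^T\big[\langle d_t,\ell_t\rangle-\ell_t(i)+Q_t\big].$$
An exploration round has loss at most $1$, so $R_T\le\max_i\tilde R(i)$. The main step bounds this quantity by the counters.

**Proposition 1.** *For every arm $i$, $\tilde R(i)\le O(K\lambda\,\mathbf E B)$.*

The proposition rests on four lemmas, which are proved with it in Appendix A. For a probability vector $s$, let $n(s)=1/\|s\|_2^2$. Define the potentials and mixability gaps
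$$F_{t,j}=-\frac1{\eta_j}\ln\Big(\frac1K\sum_ie^{-\eta_j\hat L_t(i)}\Big),\qquad \delta_{t,j}=\langle p_{t,j},\hat\ell_t\rangle-(F_{t+1,j}-F_{t,j}).$$

**Lemma 1 (weighted Landau inequality).** *For every Borda loss vector $\ell$ and every positive probability vector $s$,*
$$n(s)-1\le8K\sum_is(i)(1-s(i))\,\ell(i).$$

**Lemma 2.** *We have $Q_t\le1$ and $Q_t\le16\sum_jg_{t,j}\langle h_{t,j},\ell_t\rangle$.*

**Lemma 3.** *For every active level $j$,*
$$\eta_j\langle h_{t,j},\hat\ell_t\rangle\le1\qquad\text{and}\qquad\langle h_{t,j},\hat\ell_t\rangle\le3\sum_{k=j}^{j+3}(F_{t+1,k}-F_{t,k}).$$
*In particular, $b_{t+1,j}\le b_{t,j}+1\le2b_{t,j}$.*

**Lemma 4.** *For every level $j$, $c_{t,j}\delta_{t,j}\le g_{t,j}\langle h_{t,j},\hat\ell_t\rangle$.*

We then bound $B$ in two ways.

**Lemma 5.** *Let $\hat L_*=\min_i\hat L_{T+1}(i)$. On every sample path, $B=O\big(J+(\hat L_*/(K\lambda))^{2/3}\big)$.*

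Unbiasedness gives $\mathbf E\hat L_*\le L_*$. Proposition 1, Lemma 5 and Jensen's inequality now prove (5).

**Lemma 6.** *For any arm $i^*$, let*
$$\bar S=\mathbf E\sum_{t=1}^T\sum_{i\ne i^*}d_t(i)\big(\ell_t(i)+\ell_t(i^*)\big).$$
*Then $K\lambda\,\mathbf EB=O(N+N^{1/3}\bar S^{2/3})$.*

In a corrupted environment, every $i\ne i^*$ satisfies
$$\ell_t(i)-\ell_t(i^*)\ge\Gamma\big(\ell_t(i)+\ell_t(i^*)\big)-4\|\ell_t-\ell\|_\infty .$$
Hence $\rho:=\max_i\tilde R(i)\ge\Gamma\bar S-4C$. We may assume $\rho>0$. Proposition 1 and Lemma 6 give
$$\rho=O\big(N+(N/\Gamma^2)^{1/3}(\rho+C)^{2/3}\big).$$
If $\rho\ge C$, this yields $\rho=O(N/\Gamma^2)$. If $\rho<C$, it yields $\rho=O(N+(C^2N/\Gamma^2)^{1/3})$. This proves (6). ∎

## 6 LOWER BOUNDS

Saha et al. (2021) show that, for $K\ge4$ and a horizon $L\ge K$, an oblivious adversary can force regret $\Omega(K^{1/3}L^{2/3})$. Appending rounds in which the winner beats every arm gives the same bound for any $T\ge L$, with $L_*\le L$. We show that an adaptive adversary can use the spare rounds to force the logarithm in (5) as well.

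**Theorem 2.** *Let $m\ge1$ be an integer, and let $K\ge8^{m+2}$, $L\ge Km$ and $T\ge8^{m+1}L$. For every algorithm, even one that knows $L$ and $T$, there is an adaptive environment with $L_*\le L$ and*
$$R_T\ge\tfrac1{192}(Km)^{1/3}L^{2/3}.$$
*In this environment, one fixed arm minimizes $\ell_t$ in every round.*

Taking $m=\lfloor\log_8K\rfloor-2$ and comparing with (5) determines the minimax rate.

**Corollary 1.** *Let $K\ge512$ and $K\ln K\,(\ln T)^{3/2}\le L\le T/K$. The minimax regret over adaptive environments with $L_*\le L$ is*
$$\Theta\big((K\log K)^{1/3}L^{2/3}\big).$$

Call an algorithm *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every fixed matrix with a unique Borda winner. For such algorithms, the stochastic bound and the additive term in (5) are optimal up to a factor $\log K$.

**Theorem 3.** *Let $K\ge16$.*

*(a) For every integer $2\le n\le K/8$ and every $\theta\in(0,1/4]$, there is a matrix with $\ell(i^*)=\Theta(n/K)$ and $\Gamma\in[\theta/4,\theta]$ on which every consistent algorithm has $\liminf_TR_T/\ln T\ge K/(160\theta^2)$.*

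*(b) There is a matrix with $L_*=0$ on which every consistent algorithm has $\liminf_TR_T/\ln T\ge K/16$.*

## 7 CONCLUSION AND FUTURE SCOPES

Because every duel has a loser, Borda regret can be measured by the winner's defeats, with only a logarithmic dependence on the horizon. One algorithm achieves this in all three worlds, and its leading adversarial term is optimal against adaptive adversaries.

Three questions remain. Against oblivious adversaries, the upper and lower leading terms differ by a factor $(\log K)^{1/3}$. The coefficients of $\log T$ differ by a factor $\log K$. We have not proved a lower bound for the corruption term.

## REFERENCES

S. Akash, P. Gajane, and J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.

C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*, 2006.

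Anonymous. Best-of-three-worlds analysis for dueling bandits with Borda winner. Manuscript under double-blind review.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

S. Ito, T. Tsuchiya, and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.

K. Jamieson, S. Katariya, A. Deshpande, and R. Nowak. Sparse dueling bandits. *AISTATS*, 2015.

W. Koolen, T. van Erven, and P. Grünwald. Learning the learning rate for prediction with expert advice. *NeurIPS*, 2014.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

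H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics*, 15, 1953.

C.-W. Lee, H. Luo, and M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. *COLT*, 2020.

J. Lee, K. Jang, K.-S. Jun, M. Vojnović, and S.-Y. Yun. GL-LowPopArt: A nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. arXiv:2506.03074, 2025.

G. Neu. First-order regret bounds for combinatorial semi-bandits. *COLT*, 2015.

A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.

T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

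M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## A SUPPLEMENTARY PROOFS

We use three facts repeatedly.

- The leader maximizes every $p_j$, so $p_j(i)\le1/2$ for $i\ne z$.
- The probability $p_j(z)$ is nonincreasing in $j$.
- An active level $k$ has $c_k\ge a_k\ge2^{-k}$. Hence $g_k\ge2^{-k}$, and for every arm $i$,
$$q(i)\ge g_k\phi_k(i)/K\ge4\eta_k\phi_k(i).\tag{7}$$

### A.1 Lemma 1

*Proof.* Write $s_i=s(i)$ and $V=\sum_{i\ne k}s_is_k=1-\|s\|_2^2$. Sums over $i\ne k$ run over ordered pairs. For $i\ne k$,
$$2s_i(1-s_i)\ge\min\{s_i,1-s_i\}\ge\min\{s_i,s_k\}\ge\frac{s_is_k}{s_i+s_k}.$$
The last expression is symmetric in $i$ and $k$. Using $M(i,k)+M(k,i)=1$ and then Cauchy–Schwarz,
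$$2(K-1)\sum_is_i(1-s_i)\ell(i)\ge\frac12\sum_{i\ne k}\frac{s_is_k}{s_i+s_k}\ge\frac{V^2}{2\sum_{i\ne k}s_is_k(s_i+s_k)} .$$
Since $\sum_is_i^3\ge\|s\|_2^4$, we have
$$\sum_{i\ne k}s_is_k(s_i+s_k)=2\sum_i(s_i^2-s_i^3)\le2\|s\|_2^2V.$$
The lower bound is therefore at least $V/(4\|s\|_2^2)=(n(s)-1)/4$. ∎

### A.2 Lemma 2

*Proof.* Because $\eta_j=2\eta_{j+1}$, we have $p_j(i)=n(p_{j+1})\,p_{j+1}(i)^2$. Also $\|p_k\|_2^2\le p_k(z)$ for every $k$. Hence
$$\sum_{i\ne z}\phi_j(i)=n(p_{j+1})(1-p_{j+1}(z))\le n(p_{j+1})-1,\qquad \phi_j(z)\le1-\|p_{j+2}\|_2^2\le n(p_{j+2})-1.$$
The first quantity is at most $K-1$, and $\phi_j(z)\le1$. So $Q\le\sum_jg_j$, which is at most $1$ by Cauchy–Schwarz.

For $k\in\{j+1,j+2\}$ and every $i$, we have $p_k(i)(1-p_k(i))\le h_j(i)$. For $i=z$ this uses the monotonicity of $p_k(z)$. Applying Lemma 1 to $p_{j+1}$ and $p_{j+2}$ gives $\sum_i\phi_j(i)\le16K\langle h_j,\ell_t\rangle$. Substituting this into (4) completes the proof. ∎

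### A.3 Lemma 3

*Proof.* The case $\hat\ell_t=0$ is trivial. Otherwise $\hat\ell_t$ has one nonzero coordinate $i$, with value $\xi=1/q(i)$. Put $\dot F_k=F_{t+1,k}-F_{t,k}$. Then
$$\dot F_k=-\frac1{\eta_k}\ln\big(1-p_k(i)(1-e^{-\eta_k\xi})\big)\ge\frac{p_k(i)}2\min\{\xi,1/\eta_k\}.\tag{8}$$

Suppose $i=z$. By (7), $h_j(z)\xi\le p_j(z)/(4\eta_j)$, which gives the first claim. Since also $h_j(z)\xi\le p_j(z)\xi$, inequality (8) gives $h_j(z)\xi\le2\dot F_j$.

Suppose $i\ne z$, and let $k\in\{j+1,j+2\}$. By (7),
$$p_k(i)\xi\le\frac{p_{k+1}(i)}{4\eta_k}\le\frac1{8\eta_k}.\tag{9}$$
Thus $\eta_jh_j(i)\xi\le\frac14+\frac12$.

If $\xi\le1/\eta_k$, then (8) gives $p_k(i)\xi\le2\dot F_k$. Otherwise $1/\eta_k\le\min\{\xi,1/\eta_{k+1}\}$, and (9) together with (8) gives $p_k(i)\xi\le\frac12\dot F_{k+1}$. Summing over the two values of $k$ proves the second claim. ∎

### A.4 Lemma 4

*Proof.* We may assume that $j$ is active and $\hat\ell_t\neq0$. Let $i$ and $\xi$ be as in A.3. Let $\pi(u)$ be the level-$j$ probability of $i$ after $u$ is added to $\hat L_t(i)$.

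As a function of $u$, the potential has first derivative $\pi$ and second derivative $-\eta_j\pi(1-\pi)$. Since $\pi$ is decreasing, Taylor's theorem gives
$$\delta_j\le\tfrac12\eta_j\xi^2\,p_j(i)\,(1-\pi(\xi)).$$
By (7) and the identity $c_j\eta_jK=g_j^2/4$, we have $c_j\eta_j\xi\le g_j/(4\phi_j(i))$. Therefore
$$c_j\delta_j\le g_j\,\xi\,\frac{p_j(i)(1-\pi(\xi))}{8\phi_j(i)}.$$
For $i\ne z$ we are done, because $p_j(i)/\phi_j(i)=p_{j+1}(i)\le h_j(i)$. For $i=z$ it suffices to prove that $1-\pi(\xi)\le4\phi_j(z)^2$.

Put
$$D(v)=\hat L_t(v)-\hat L_t(z),\qquad D_0=\min_{v\ne z}D(v),\qquad W_k=\sum_{v\ne z}e^{-\eta_kD(v)},$$
so that $\phi_k(z)=W_{k+2}/(1+W_{k+2})$.

Let $k\ge j$ be the least index with $\eta_kD_0\le4$. Then $W_{k+2}\ge1/e$, so $\phi_k(z)\ge1/4$, and (7) gives $\xi\le1/\eta_k$. If $k=j$, then $\eta_j\xi\le1$. If $k>j$, minimality gives $\eta_kD_0>2$, so $\xi<D_0/2$. In both cases $\eta_j\xi\le1+\eta_jD_0/2$. Consequently
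$$W_je^{\eta_j\xi}\le eW_{j+1}\le eW_{j+2}^2 .$$
Write $w=W_{j+2}$. Cauchy–Schwarz gives $(1+w)^2\le(1+1/e)(1+ew^2)$, and so
$$1-\pi(\xi)=\frac{W_je^{\eta_j\xi}}{1+W_je^{\eta_j\xi}}\le\frac{ew^2}{1+ew^2}\le(e+1)\frac{w^2}{(1+w)^2}\le4\phi_j(z)^2.\qquad∎$$

### A.5 Lemma 5

*Proof.* The potentials are nondecreasing in $t$, with $F_{1,k}=0$ and $F_{T+1,k}\le\hat L_*+\lambda/\eta_k$. Summing the second claim of Lemma 3 over the rounds in which $j$ is active gives
$$\frac\lambda{\eta_j}(b_j-1)\le12\hat L_*+\frac{45\lambda}{\eta_j}.$$
With $u=\hat L_*/(K\lambda)$, this reads $b_j\le46+3\cdot2^{-j}u$.

A counter moves only while its level is active, and then $2^{-j}b_{t,j}^2\le a_{t,j}\le1$. Each step is at most $1$, so $b_j\le2^{j/2}+1$. Together these bounds give
$$b_j^2=O\big(1+\min\{2^j,4^{-j}u^2\}\big).$$
Split the sum over $j\le J$ at $2^j=u^{2/3}$. The minima form two geometric series, so $B=O(J+u^{2/3})$. ∎

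### A.6 Lemma 6

*Proof.* Define the linear functional $U_t(s)=\sum_{i\ne i^*}s(i)(\ell_t(i)+\ell_t(i^*))$.

For every $i$, we have $h_j(i)\le\sum_{k=j}^{j+2}p_k(i)$. We also have $h_j(i^*)\le\sum_{k=j}^{j+2}(1-p_k(i^*))$. This follows from (1) if $i^*=z$, and from $p_k(i^*)\le1/2$ otherwise. Hence
$$\langle h_j,\ell_t\rangle\le\sum_{k=j}^{j+2}U_t(p_k).$$
If $j$ is active and $j\le k\le j+2$, then (2) gives $2^{-j}b_{t,j}^2\le4a_{t,k}\le4c_{t,k}$. Therefore
$$\sum_{j\ge j_t}2^{-j}b_{t,j}^2\langle h_{t,j},\ell_t\rangle\le12\,U_t(d_t).$$
By Lemma 3, $b_{t+1,j}^3-b_{t,j}^3\le7b_{t,j}^2(b_{t+1,j}-b_{t,j})$. Summing over $t$ and $j$, and using the counter update and unbiasedness, we obtain
$$\mathbf E\sum_{j\le J}b_j^3\le J+\frac{21\bar S}{K\lambda}.$$
The inequalities of Hölder and Jensen now give $\mathbf EB\le J^{1/3}\big(J+21\bar S/(K\lambda)\big)^{2/3}$. Multiplying by $K\lambda$ proves the lemma. ∎

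### A.7 Proposition 1

*Proof.* Put
$$\omega_j=2^j\max_{t\le T}c_{t,j},\qquad X=\sum_{j\ge1}(b_j^2-1),\qquad H_{t,j}=F_{t,j}-\min_v\hat L_t(v).$$
Since $c_{1,j}=2^{-j}$, we have $\omega_j\ge1$. The weights sum to one in each round, so
$$\sum_t\langle d_t,\hat\ell_t\rangle=\hat L_*+\sum_j\sum_tc_{t,j}(H_{t+1,j}-H_{t,j})+\sum_j\sum_tc_{t,j}\delta_{t,j}.\tag{10}$$

*Penalty.* Let $\bar L=\frac1K\sum_v\hat L_{T+1}(v)$, so that $\mathbf E\bar L=T/2$. The definition of $F$ and Jensen's inequality give
$$0\le H_{t,j}\le\bar H_j:=\min\{\lambda/\eta_j,\bar L\}.$$

The counters are nondecreasing, so $j_t$ is nondecreasing. By (3), the sequence $t\mapsto c_{t,j}$ is nondecreasing while $j_t<j$, nonincreasing while $j_t=j$, and zero afterwards. Each set $\{t:c_{t,j}>u\}$ with $u\geq0$ is therefore an interval. The increments of $H_{t,j}$ telescope on this interval to at most $\bar H_j$. Integrating over $u$ gives
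$$\sum_tc_{t,j}(H_{t+1,j}-H_{t,j})\le2^{-j}\omega_j\bar H_j\le4K\lambda(\omega_j-1)+\min\{4K\lambda,2^{-j}\bar L\}.$$
The minima have expected sum at most $4K\lambda J+2^{-J}T/2\le5K\lambda J$.

*Stability and exploration.* We have $g_{t,j}\le2^{-j}\sqrt{\omega_j}$, and $g_{t,j}=0$ for inactive levels. Lemmas 2 and 4, unbiasedness and the counter update give
$$\mathbf E\sum_t\Big(Q_t+\sum_jc_{t,j}\delta_{t,j}\Big)\le17\,\mathbf E\sum_{t,j}g_{t,j}\langle h_{t,j},\hat\ell_t\rangle\le68K\lambda\,\mathbf E\sum_j\sqrt{\omega_j}\,(b_j-1).$$
Since $\omega_j\ge1$, we have $2\sqrt{\omega_j}(b_j-1)\le(\omega_j-1)+(b_j^2-1)$. Also $\mathbf E\hat L_*\le\mathbf E\sum_t\ell_t(i)$. Taking expectations in (10) therefore yields
$$\tilde R(i)\le K\lambda\,\mathbf E\Big[5J+38\sum_j(\omega_j-1)+34X\Big].\tag{11}$$

*Peak weights.* If $j>j_T$, then $c_{t,j}=a_{t,j}$ for all $t\le T$. Hence $\sum_{j>j_T}(\omega_j-1)\le3X$. The remaining levels satisfy $\sum_{j\le j_T}\omega_j\le2^{j_T+1}$. If $j_T>1$, its minimality gives
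$$1<\sum_{k\ge j_T-1}a_{T,k}\le2^{2-j_T}(1+X).$$
So $2^{j_T}\le4(1+X)$, which also holds when $j_T=1$. Thus $\sum_j(\omega_j-1)\le8+11X$.

*Levels beyond $J$.* Let $j>J$. Since $\sum_vh_j(v)\le3$, each increment of $b_{t,j}$ has conditional mean at most $3\eta_j/\lambda\le2^{J-j}/T$. In particular, $\mathbf Eb_{t,j}\le2$ for $t\le T$. Lemma 3 gives
$$b_{t+1,j}^2-b_{t,j}^2\le3b_{t,j}(b_{t+1,j}-b_{t,j}),$$
so $\mathbf E[b_j^2-1]\le6\cdot2^{J-j}$. Hence $\mathbf EX\le\mathbf EB+6$.

Substituting these bounds into (11) and using $B\ge J\ge1$ completes the proof. ∎

### A.8 Theorem 2

*Proof.* **Matrices.** Let $G$ be a set of $n\le K/8$ arms, let $\varepsilon=n/K$, and let $\mu:G\to[0,\varepsilon]$. In the matrix $M[G,\mu]$, each $i\in G$ loses to each arm outside $G$ with probability $\mu(i)$. All other duels are fair. Then
$$\ell(i)=\frac{(n-1)/2+(K-n)\mu(i)}{K-1}\le\frac{3\varepsilon}2\le\frac3{16}\quad(i\in G),\qquad \ell(k)\ge\frac12\quad(k\notin G).\tag{12}$$
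A *test* of $i\in G$ is a duel between $i$ and an arm outside $G$. By (12), each test has regret at least $1/8$.

**Stages.** Put $\theta=\frac14(Km/L)^{1/3}\le\frac14$. Let $n_1$ be the largest power of $8$ not exceeding $K/8$. For $r=1,\dots,m$, set
$$n_r=8^{1-r}n_1\ge64,\qquad\varepsilon_r=n_r/K>8^{-r-1},\qquad T_r=\Big\lfloor\frac L{2m\varepsilon_r}\Big\rfloor\ge\frac L{4m\varepsilon_r}.$$
Stage $r$ lasts $T_r$ rounds and uses a set $G_r$ of size $n_r$ containing a hidden arm $i^*$. The stages fit in the horizon, since $\sum_rT_r\le8^{m+1}L\le T$. After the last stage, $i^*$ beats every arm surely. By (12), its total loss is at most $\sum_r\frac32\varepsilon_rT_r\le L$.

Fix $G_1$ and draw $i^*$ uniformly from it. Below, the *history* consists of the learner's randomness, the past duels and outcomes, and the sets used so far. We maintain the following invariant: at the start of stage $r$, the arm $i^*$ is uniform on $G_r$ given the history.

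**Within a stage.** Write $G,n,\varepsilon$ for $G_r,n_r,\varepsilon_r$. Each $i\in G$ carries a number $\Lambda(i)$, initially $1$. Call $i$ *live* while $|\Lambda(i)-1|<1/2$.

When a live arm is tested, multiply its number by $1-\theta$ if it loses, and by $1+\theta\varepsilon/(1-\varepsilon)$ if it wins. No other updates occur. Hence $1/4\le\Lambda(i)\le2$ always.

The adversary plays $M[G,\mu]$ with $\mu\equiv\varepsilon$, except that $\mu(i^*)=(1-\theta)\varepsilon$ while $i^*$ is live. Thus $i^*$ is a best arm in every round.

The number $\Lambda(i)$ is exactly the likelihood ratio of the stage's outcomes under $i^*=i$, relative to $\mu\equiv\varepsilon$. So the posterior $\pi$ of $i^*$ is proportional to $\Lambda$, and at all times
$$\pi(i)\le8/n.\tag{13}$$

**Between stages.** By (13), the vector $(n/8)\pi$ lies in $[0,1]^G$, and its sum is the integer $n/8$. It is therefore a convex combination of indicator vectors of $(n/8)$-subsets. Equivalently, there is a law $\nu$ on such subsets $G'$ with $\nu(i\in G')=(n/8)\pi(i)$.

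The adversary draws $G_{r+1}$ from $\nu$ conditioned on containing $i^*$. Given the earlier history,
$$\Pr(i^*=i,\ G_{r+1}=G')=\frac8n\,\nu(G')\,\mathbf 1\{i\in G'\}.$$
This restores the invariant.

**Regret of a stage.** Let $Z$ be the number of tests in the stage, and let $\rho_r$ be its expected regret against $i^*$. If $\mathbf EZ\ge K/(384\theta^2)$, then $\rho_r\ge K/(3072\theta^2)$. Suppose instead that $\mathbf EZ<K/(384\theta^2)$.

Conditionally on $i^*$, each $\Lambda(i)$ with $i\ne i^*$ is a martingale. A test of such a live arm has conditional variance
$$\Lambda(i)^2\,\frac{\theta^2\varepsilon}{1-\varepsilon}\le3\theta^2\varepsilon.$$
At the end of the stage, therefore, $\mathbf E\sum_{i\ne i^*}(\Lambda(i)-1)^2\le3\theta^2\varepsilon\,\mathbf EZ$. So the expected number of arms that are no longer live is at most $1+12\theta^2\varepsilon\,\mathbf EZ$. This set of arms is determined by the history, and (13) gives
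$$\Pr(i^*\text{ is not live at the end})\le\frac8n+\frac{96\theta^2\,\mathbf EZ}K\le\frac38 .$$

While $i^*$ is live, every other arm has gap at least $\frac78\theta\varepsilon$. By (13), each of $x_t$ and $y_t$ equals $i^*$ with probability at most $1/8$. Consequently
$$\rho_r\ge\frac78\theta\varepsilon\,T_r\Big(1-\frac38-\frac18\Big)\ge\frac{\theta L}{10m}.$$

Summing over the stages, the expected regret against $i^*$ is at least
$$\min\Big\{\frac{\theta L}{10},\frac{Km}{3072\theta^2}\Big\}=\frac1{192}(Km)^{1/3}L^{2/3}.$$
Some fixed value of $i^*$ attains at least this average. ∎

### A.9 Theorem 3

*Proof.* We use the change of measure of Lai & Robbins (1985). Suppose that $M$ and $M'$ have different unique winners. Consider the event that the winner of $M$ fills at least half of the $2T$ positions played. For a consistent algorithm, this event has probability $1-o(1)$ under $M$ and at most $T^{-1+o(1)}$ under $M'$.

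Let $Z_{ik}$ count the duels between $i$ and $k$. The chain rule and the data-processing inequality for relative entropy give
$$\sum_{i<k}\mathbf E_M[Z_{ik}]\ \mathrm{kl}\big(M(i,k),M'(i,k)\big)\ge(1-o(1))\ln T.\tag{14}$$

(a) Take $M[G,\mu]$ with $|G|=n$, $\mu(i^*)=(1-\theta)\varepsilon$, and $\mu=\varepsilon$ elsewhere. By (12), the losses on $G$ lie in $[\varepsilon/2,3\varepsilon/2]$, and $\Delta_{\min}\in[\frac78\theta\varepsilon,\theta\varepsilon]$. So $\Gamma\in[\theta/4,\theta]$.

For $i\in G\setminus\{i^*\}$, changing $\mu(i)$ to $(1-2\theta)\varepsilon$ makes $i$ the unique winner and affects only the tests of $i$. The inequality $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ gives
$$\mathrm{kl}(\varepsilon,(1-2\theta)\varepsilon)\le10\theta^2\varepsilon.$$
By (14), each of these $n-1$ arms is tested at least $(1-o(1))\ln T/(10\theta^2\varepsilon)$ times in expectation. Each test costs at least $1/8$, so
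$$\liminf_T\frac{R_T}{\ln T}\ge\frac{n-1}{80\theta^2\varepsilon}\ge\frac K{160\theta^2}.$$

(b) Let arm 1 beat every other arm surely, let arm 2 beat every arm $k\ge3$ surely, and let the other duels be fair. Then $L_*=0$.

In $M'$, let arm 1 lose to each $k\ge3$ with probability $2/(K-2)$. Then arm 2 is the unique winner of $M'$. Each affected duel has relative entropy $\ln(1+2/(K-4))\le4/K$, and it has regret at least $1/4$ under $M$. The claim follows from (14). ∎

## B WHY EVERY DUEL NEEDS A LOSER

The proof of Lemma 1 uses the fact that one of the two arms loses each duel. No bound like (5) survives without this property. Suppose draws are allowed, so that $M(i,k)+M(k,i)\le1$, and let $\ell(i)$ still be the probability of defeat by a random opponent.

**Proposition 2.** *With draws and $K=3$, for every algorithm and every $T$ there is a fixed matrix with $L_*=0$ and $R_T\ge\sqrt T/8$.*

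*Proof.* Arms 1 and 2 always draw with each other. In environment $0$, both always beat arm 3. Environment $k\in\{1,2\}$ differs only in that arm $k$ loses to arm 3 with probability $\varepsilon=T^{-1/2}$. All three environments have $L_*=0$.

Let $Z$ count the rounds that involve arm 3. If $\mathbf E_0Z\ge\sqrt T/4$, the regret in environment $0$ is at least $\sqrt T/8$.

Otherwise, couple environment $k$ with environment $0$ until arm $k$ first loses. The laws of the two histories are then within total variation distance $\varepsilon\,\mathbf E_0Z\le1/4$.

Let $u_k$ be the fraction of the $2T$ positions not filled by arm $3-k$. Since $u_1+u_2\ge1$, some $k$ has $\mathbf E_0u_k\ge1/2$, and hence $\mathbf E_ku_k\ge1/4$. In environment $k$, every arm other than $3-k$ has loss at least $\varepsilon/2$. The regret there is at least $\varepsilon T/8=\sqrt T/8$. ∎
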